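\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\me}{\hat\mu^{\mathrm{ME}}_*}
\newcommand{\te}{\hat\mu^{\mathrm{TE}}_*}
\newcommand{\gap}{\hat\mu^{\mathrm{GE}}_*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Estimating the Maximum Expected Value Without Bias:
Sharp Thresholds for Existence and for Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum expected value of $M$ random variables is a standard example of a
quantity without an unbiased estimator. We find the limits of this
impossibility when the noise distribution is known and the sample size is
fixed. For log-concave noise, an unbiased estimator exists if and only if there
are at least two samples per variable and the cumulant generating function is
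finite everywhere but not strongly convex. For densities proportional to
$\exp(-|z|^p)$, $p\ge1$, this means $p>2$, so the normal distribution lies
exactly on the boundary. With log-concave noise, the variance of an unbiased
estimator is always unbounded. For gamma noise of shape $\alpha$, an unbiased
estimator exists if and only if $\alpha<1$. Its variance can be finite
somewhere if and only if $\alpha<(M+1)/(2M)$, and bounded if and only if
$\alpha<\min\{3/4,2/M\}$. In this last range, an explicit unbiased estimator
attains the minimax rate among all estimators.
\end{abstract}

\section{Introduction}
Many tasks in learning and decision making ask how good the best of several
options is, when each option can only be measured with noise. Consider $M\ge2$
independent random variables with means $\mu=(\mu_1,\dots,\mu_M)$. From $n$
samples of each, we want to estimate
\[
\mu_*\equiv\max_i\mu_i .
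\]

Van Hasselt \cite{vH} analyzes the two usual approaches. The \emph{maximum
estimator} (ME), which reports the largest sample average, has non-negative
bias. \emph{Cross validation} (CV) has non-positive bias. That analysis starts
from the premise that, for most models of interest, the bias cannot be removed.
The explanation offered is that reasonable estimators are smooth, whereas
$\mu_*$ has a kink wherever the two best means coincide.

The premise holds for any model that contains the normal location family.
The explanation, however, suggests much more: that the bias of the ME and CV
is unavoidable even if we know the noise distribution, whatever it may be.
We show that this depends on the noise, and we determine exactly how for two
classes of distributions.

\paragraph{Light Tails}
We characterize the log-concave densities for which an unbiased estimator
exists. They include the uniform, the half-normal and the density proportional
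to $e^{-z^4}$, although the last is positive, analytic and has finite Fisher
information. Two samples per variable suffice for every $M$. We also prove that
no log-concave density allows an unbiased estimator with bounded variance.

\paragraph{Sharp Peaks}
Bounded variance is possible when the density is unbounded. For gamma noise we
give an explicit unbiased estimator, and lower bounds which show that its
variance is finite, or bounded, for exactly those shapes for which that of any
unbiased estimator can be. The thresholds depend on $M$, but not on $n$.

\paragraph{Overview}
Related work and notation follow below. Section \ref{sec_exist} states the
characterization and the lower bounds for log-concave noise. Section
\ref{sec_est} presents two unbiased estimators and the thresholds for gamma
noise. Section \ref{sec_ill} applies the results to familiar distributions, and
Sections \ref{sec_disc} and \ref{sec_conc} discuss and summarize them. The
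proofs are in the appendix.

\subsection{Related Work}
Blumenthal and Cohen \cite{BC} studied our model for $M=2$ and showed that no
unbiased estimator exists for normal noise. Dhariyal et al.\ \cite{DSK}
extended this to $M\ge2$ and to other distributions, including exponential
families; see also Kumar and Sharma \cite{KS}. We do not claim non-existence
for the individual classical densities as new. To our knowledge, the two
constructions, the characterization and the variance thresholds are new.

Hirano and Porter \cite{HP} rule out locally asymptotically unbiased estimation
of non-differentiable functionals in regular models. Doss and Sethuraman
\cite{DS} show that, when no unbiased estimator exists, driving the bias to
zero drives the variance to infinity. Neither result decides whether an
unbiased estimator exists at a fixed $n$. Liu and Brown \cite{LB} prove
unbounded variance for functionals that are not Lipschitz in Hellinger
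distance. Our bounds instead use the kink of $\mu_*$, and apply to
discontinuous and unbounded densities. Recently, Viakhirev et al.\ \cite{VBM}
found the sharp constants in the bias bounds of \cite{vH}. Those constants
concern the ME and CV, whereas our lower bounds concern all unbiased
estimators.

Several of our tools are classical. Our first estimator corrects the bias
repeatedly, as the iterated bootstrap does \cite{HM}, and sums a telescoping
series, as in \cite{McL,RG}. Those last two methods may draw an unbounded
amount of data, which we cannot. Our second estimator solves a convolution
equation, following the general approach of Tate \cite{Tate}. Our variance
bounds test an estimator against signed combinations of likelihoods, as in
Barankin \cite{Bar}. The rate $n^{-1/\alpha}$ for locating a density with a
power singularity is well known \cite{IH}.

\subsection{Preliminaries}
We observe $X_{ij}=\mu_i+Z_{ij}$ for $i\le M$ and $j\le n$, where the $Z_{ij}$
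are independent copies of a noise variable $Z$ with known density $f$ and mean
zero. An estimator $T$ is a measurable function of these samples. It is
\emph{unbiased} if
\[
E_\mu|T|<\infty\quad\text{and}\quad E_\mu T=\mu_*
\qquad\text{for all }\mu\in\reals^M .
\]
Randomization adds nothing, since averaging it out preserves the mean and does
not increase the variance. A \emph{tie} is a vector with $\mu_1=\dots=\mu_M$.
We write $\me$ for the largest sample average and $\ind$ for the indicator
function.

Let $\Lambda(s)\equiv\log Ee^{sZ}$. When $\Lambda$ is finite, the \emph{tilted}
density $f_s(z)\equiv e^{sz-\Lambda(s)}f(z)$ has mean $\Lambda'(s)$ and
variance $\Lambda''(s)$. We call $f$ \emph{sharpenable} if
\[
\Lambda(s)<\infty\ \text{ for all }s\in\reals
\qquad\text{and}\qquad
\inf_{s\in\reals}\Lambda''(s)=0 .
\]

\section{The Existence of an Unbiased Estimator}\label{sec_exist}
For log-concave noise, this one property decides the question.

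\begin{theorem}\label{thm_char}
Let $f$ be log-concave and $M\ge2$. An unbiased estimator for $\mu_*$ exists if
and only if $n\ge2$ and $f$ is sharpenable.
\end{theorem}

The theorem assumes no smoothness of $f$ and no moment of the estimator beyond
the first. Necessity rests on the following observation. Cover the diagonal of
$[0,h]^2$ by small squares and add up the mixed second differences of
$\max(t,t')$ over them. The sum is $-h$, however small the squares are. The
same sum for the likelihood tends to zero at almost every sample. An unbiased
estimator can therefore exist only if dominated convergence fails, and we show
that this requires $n\ge2$ and sharpenable noise.

The same observation limits what these estimators can achieve.

\begin{theorem}\label{thm_limits}
Let $f$ be log-concave, $M\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] The variance of any unbiased estimator is unbounded in every
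neighborhood of every tie.
\item[(b)] For any $\sigma>1$, no estimator is unbiased both for the noise $Z$
and for the noise $\sigma Z$.
\end{enumerate}
\end{theorem}

\section{Unbiased Estimators for the Maximum Expected Value}\label{sec_est}
We now give the constructions. The first proves sufficiency in Theorem
\ref{thm_char}. The second shows that neither the necessity in Theorem
\ref{thm_char} nor Theorem \ref{thm_limits}(a) extends to all densities.

\subsection{The Tilted Estimator}
Let $n\ge2$ and let $f$ be sharpenable. Define a weight and a vector by
\[
W_s\equiv\prod_{i=1}^M e^{s(X_{i1}-X_{i2})-\Lambda(s)-\Lambda(-s)},
\qquad
U_s\equiv\bigl(X_{i1}-\Lambda'(s)\bigr)_{i\le M}.
\]
The unknown means cancel in $W_s$. Weighting by $W_s$ changes the density of
each $Z_{i1}$ to $f_s$, and that of each $Z_{i2}$ to $f_{-s}$. Hence, for
bounded measurable $r:\reals^M\to\reals$,
\begin{equation}\label{eq_tilt}
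E_\mu\{W_s\,r(U_s)\}=K_sr(\mu),
\qquad\text{where }K_sr(\mu)\equiv E\,r(\mu+Y_s)
\end{equation}
and $Y_s$ consists of $M$ independent centered draws from $f_s$. As far as
expectations are concerned, we can thus make the noise as small as we like.

Let $b(\mu)\equiv E_\mu\me-\mu_*$ be the bias of the ME, which is a known
function. Fix $\delta>0$ and choose $s_1,s_2,\dots$ with
$\sqrt{M\Lambda''(s_k)}\le\delta4^{-k}/2$. Put $r_0\equiv b$ and
$r_k\equiv r_{k-1}-K_{s_k}r_{k-1}$. The \emph{tilted estimator} (TE) is
\begin{equation}\label{eq_te}
\te\equiv\me-\sum_{k=1}^\infty W_{s_k}\,r_{k-1}(U_{s_k}) .
\end{equation}

\begin{theorem}\label{thm_te}
Let $f$ be any sharpenable density and $n\ge2$. For every $\mu$, the series in
\eqref{eq_te} converges almost surely, and
\[
E_\mu\te=\mu_*,\qquad E_\mu\bigl|\te-\me\bigr|\le b(\mu)+\delta .
\]
As $\delta\to0$, $\te-\me\to0$ in probability, uniformly in $\mu$.
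\end{theorem}

Every unbiased $T$ satisfies $E_\mu|T-\me|\ge b(\mu)$. Up to $\delta$, the TE
therefore makes the smallest possible correction to the ME, at all $\mu$
simultaneously.

\subsection{The Gap Estimator}
Now let $Z+\alpha$ have the gamma density
\[
q(z)\equiv z^{\alpha-1}e^{-z}/\Gamma(\alpha)\quad(z>0),
\qquad q(z)\equiv0\quad(z\le0),
\]
with distribution function $F$. For $\alpha\ge1$ this density is log-concave
and $\Lambda(1)=\infty$, so Theorem \ref{thm_char} excludes an unbiased
estimator. From here on, $0<\alpha<1$.

Write $\theta_i\equiv\mu_i-\alpha$ for the lower endpoints and
$N_i\equiv\min_jX_{ij}$ for the sample minima, with maxima $\theta_*$ and
$N_*$. The density of $N_i-\theta_i$ is $q_n\equiv nq(1-F)^{n-1}$. We need a
function $\kappa$ that vanishes on $(-\infty,0]$, is non-increasing on
$(0,\infty)$ with limit one, and solves
\begin{equation}\label{eq_kappa}
\int_0^u\kappa(u-z)\,q_n(z)\,dz=1\qquad\text{for almost all }u>0 .
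\end{equation}
For $n=1$, it is the sum of the density and the distribution function of a
gamma variable of shape $1-\alpha$: the integral then equals
$e^{-u}+(1-e^{-u})$.

By \eqref{eq_kappa} and independence, $\prod_i\kappa(t-N_i)$ is unbiased for
$\ind(t>\theta_*)$ for almost all $t$. Integrating over $t$ leads to the
\emph{gap estimator} (GE),
\begin{equation}\label{eq_ge}
\gap\equiv\alpha+N_*-J,\qquad
J\equiv\int_{N_*}^\infty\Bigl(\,\prod_{i=1}^M\kappa(t-N_i)-1\Bigr)dt .
\end{equation}
The correction $J$ depends only on the gaps $N_*-N_i$, and grows as they
shrink.

\begin{theorem}\label{thm_ge}
For all $0<\alpha<1$, $n\ge1$ and $M\ge2$, such a function $\kappa$ exists and
the GE is unbiased.
\end{theorem}

The next theorem shows that there are three regimes for the variance, and that
no unbiased estimator has better thresholds than the GE.

\begin{theorem}\label{thm_var}
Let $n\ge1$ and $M\ge2$, and define
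\[
\alpha_1\equiv\min\Bigl\{\frac34,\frac2M\Bigr\},\qquad
\alpha_2\equiv\frac{M+1}{2M} .
\]
\begin{enumerate}
\item[(a)] If $0<\alpha<\alpha_1$, there are $c,C>0$, depending only on $M$ and
$\alpha$, such that
\[
c\,n^{-2/\alpha}\le\inf_T\sup_\mu E_\mu(T-\mu_*)^2
\le\sup_\mu\Var_\mu\bigl(\gap\bigr)\le C\,n^{-2/\alpha}.
\]
The infimum is over all estimators, biased or not.
\item[(b)] If $\alpha_1\le\alpha<\alpha_2$, the GE has finite variance whenever
the largest mean is unique. The variance of any unbiased estimator is unbounded
in every neighborhood of every tie.
\item[(c)] If $\alpha_2\le\alpha<1$, every unbiased estimator has infinite
variance at every $\mu$.
\end{enumerate}
\end{theorem}

Regime (b) is empty for $M=2$ and $M=3$. In regime (a), removing the bias costs
at most a constant factor in worst-case mean squared error. In regime (c), the
cost is infinite even when the means are far apart.

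\section{Concrete Illustrations}\label{sec_ill}

\subsection{Log-Concave Noise}
Theorem \ref{thm_char} gives the following answers for $n\ge2$ and any $M\ge2$.
\begin{center}
\begin{tabular}{lll}
\hline
Noise (centered) & Behavior of $\Lambda$ & Unbiased estimator\\
\hline
Laplace, logistic & infinite somewhere & no\\
exponential, Gumbel & infinite somewhere & no\\
$\propto e^{-|z|^p}$, $1<p\le2$ & finite, $\inf\Lambda''>0$ & no\\
$\propto e^{-|z|^p}$, $p>2$ & finite, $\inf\Lambda''=0$ & yes\\
uniform, triangular & finite, $\inf\Lambda''=0$ & yes\\
truncated or half-normal & finite, $\inf\Lambda''=0$ & yes\\
\hline
\end{tabular}
\end{center}
In the middle rows, Laplace's method shows that $\Lambda''(s)$ has order
$|s|^{(2-p)/(p-1)}$ for large $|s|$. In the last two rows, tilting concentrates
the noise at an endpoint of its support. Thus truncating a normal distribution
anywhere, even on one side at ten standard deviations, changes the answer. By
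Theorem \ref{thm_te}, every density with bounded support admits an unbiased
estimator, whether it is log-concave or not.

\subsection{Gamma Noise}
Squared normal errors correspond, up to scale, to $\alpha=1/2$. With one sample
per variable, where CV is not defined, the GE uses
\[
\kappa(u)=\frac{e^{-u}}{\sqrt{\pi u}}+\operatorname{erf}(\sqrt u) .
\]
For every $M$, it is unbiased and has finite variance when the best variable is
unique. Its variance is bounded for two or three variables. With four or more,
no unbiased estimator has bounded variance, however many samples we collect.

A single noise distribution can show all three regimes. For $\alpha=3/5$, we
are in regime (a) if $M\le3$, in (b) if $M=4$, and in (c) if $M\ge5$.

\section{Discussion}\label{sec_disc}
The example $f\propto e^{-z^4}$ shows what the smoothness argument leaves out.
The likelihood is analytic, yet an estimator that is integrable at every $\mu$
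can have an expectation with a kink. There is no conflict with the asymptotic
results of \cite{HP}, which concern limit distributions. The TE can be made
arbitrarily close to the ME in probability, because it cancels the bias through
rare, very large corrections. For this reason we do not recommend it in
practice, and Theorem \ref{thm_limits}(a) shows that no other construction for
log-concave noise can keep the variance bounded.

\paragraph{Scope}
Both estimators need the noise distribution, so they do not replace the ME and
CV in the distribution-free setting of \cite{vH}. For log-concave noise,
Theorem \ref{thm_limits}(b) shows that even doubt between two scales is too
much. The proof of Theorem \ref{thm_ge} works for any unbounded, completely
monotone density with finite mean, with that mean in place of $\alpha$. We do
not have a criterion that covers all densities.

\section{Conclusion}\label{sec_conc}
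Whether the maximum expected value can be estimated without bias depends on
the noise. Among log-concave densities, it can exactly when there are at least
two samples per variable and the density is sharpenable, and then only with
unbounded variance. For gamma noise, the thresholds for existence, finite
variance and bounded variance are $1$, $(M+1)/(2M)$ and $\min\{3/4,2/M\}$, and
one explicit estimator attains all three.

\subsection*{Appendix}
Positive constants $c$ and $C$ may change from line to line. If $T$ is unbiased
and $a\in\reals$, so is $T(X+a)-a$. In lower bounds we may therefore shift all
means by a common amount.

\paragraph{Setup for Theorems \ref{thm_char} and \ref{thm_limits}}
Take the version of the log-concave density $f$ that is positive on an open
interval and zero elsewhere. This interval contains zero. The function $f$ is
bounded, unimodal, and continuous except possibly at the endpoints of the
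interval. For $x\in\reals^n$ and $h>0$, let
\[
L_x(t)\equiv\prod_{j=1}^nf(x_j-t),\qquad
G(x)\equiv\sup_{0\le t\le h}L_x(t).
\]
Since $f$ is bounded and unimodal, $\sup_{0\le t\le h}f(z-t)$ is integrable in
$z$. Hence $\int G<\infty$.

Given an unbiased estimator, set $\mu_3=\dots=\mu_M=0$ and integrate out the
samples of these variables. This gives a function $T$ on
$\reals^n\times\reals^n$ with
\begin{equation}\label{eq_two}
\iint T(x,y)L_x(t)L_y(t')\,dx\,dy=\max(t,t'),\qquad t,t'\in[0,h],
\end{equation}
where each integral converges absolutely. For an integer $m\ge1$, put
\[
\Delta_k(x)\equiv L_x\bigl(\tfrac{kh}m\bigr)-L_x\bigl(\tfrac{(k-1)h}m\bigr),
\qquad
Q_m(x,y)\equiv\sum_{k=1}^m\Delta_k(x)\Delta_k(y).
\]

\begin{lemma}\label{lem}
We have $|Q_m(x,y)|\le2G(x)G(y)$, and $Q_m\to0$ almost everywhere. If
\eqref{eq_two} holds, then $\iint TQ_m=-h$ for all $m$, and consequently
\[
\iint|T(x,y)|\,G(x)G(y)\,dx\,dy=\infty .
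\]
\end{lemma}

\begin{proof}
The function $L_x$ is log-concave, hence unimodal. So
$\sum_k|\Delta_k(x)|\le2G(x)$, and $|\Delta_k(y)|\le G(y)$ gives the first
claim.

Each discontinuity of $L_x$ has the form $x_j-e$, with $e$ a finite endpoint of
the support. For almost all $(x,y)$, the discontinuities of $L_x$ and of $L_y$
thus form disjoint finite sets, at distance at least $4\rho$ for some $\rho>0$.
Once $h/m<\rho$, each cell of the partition is at distance at least $\rho$ from
one of these sets. By uniform continuity away from the discontinuities,
$\max_k\min\{|\Delta_k(x)|,|\Delta_k(y)|\}\to0$. Since $|Q_m|$ is at most this
quantity times $2G(x)+2G(y)$, it tends to zero.

By \eqref{eq_two}, each term of $Q_m$ contributes
$\frac hm(k-k-k+(k-1))=-\frac hm$ to $\iint TQ_m$. If $|T|G(x)G(y)$ were
integrable, dominated convergence would give $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_char}]
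Sufficiency follows from Theorem \ref{thm_te}. For necessity, suppose that
$n=1$ or that $f$ is not sharpenable. We find $h>0$ and $C$ such that
\begin{equation}\label{eq_dom}
G(x)\le C\bigl(L_x(0)+L_x(h)\bigr)\qquad\text{for all }x .
\end{equation}
Absolute convergence in \eqref{eq_two} at the four corners of $[0,h]^2$ then
contradicts Lemma \ref{lem}.

\emph{Case 1: $n=1$.} Take $h$ smaller than the length of the interval
$\{f\ge\frac12\sup f\}$. If $[x-h,x]$ meets this interval, then one of its
endpoints lies in it. Otherwise $f$ is monotone on $[x-h,x]$. Either way,
\eqref{eq_dom} holds with $C=2$.

\emph{Case 2: $\Lambda(s)=\infty$ for some $s$.} Suppose $s>0$. The log-concave
function $e^{sz}f(z)$ is integrable on the negative half-line. If it decreased
anywhere, it would decay at least exponentially from there on, and $\Lambda(s)$
would be finite. So it is non-decreasing, and $f(z-t)\le e^{sh}f(z)$ for
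$t\in[0,h]$. For $s<0$, the mirrored argument gives
$f(z-t)\le e^{|s|h}f(z-h)$. Thus \eqref{eq_dom} holds with $C=e^{n|s|h}$.

\emph{Case 3: $\Lambda$ is finite and $v\equiv\inf\Lambda''>0$.} A log-concave
density on $\reals$ with variance $\tau^2$ is bounded by $1/\tau$
\cite[Lemma 5.5]{LV}. With $h\equiv\sqrt v/2$, we get $f_s\le1/(2h)$ for all
$s$. The support has no finite endpoint, since $f_s$ would concentrate there as
$s\to\infty$ or $s\to-\infty$. So $\psi\equiv-\log f$ is finite and convex. Let
$\psi'$ be its right derivative.

Fix $z$, put $\gamma\equiv\psi'(z+h)-\psi'(z)$, and let $s$ be the average of
these two slopes. If $\gamma>0$, then $f_s$ decays exponentially, at rate at
least $\gamma/2$, on both sides of $[z,z+h]$. Therefore
\[
1=\int f_s\le\frac{h+4/\gamma}{2h},\qquad\text{so}\qquad\gamma h\le4 .
\]
It follows that on any interval of length $h$, $\psi$ lies at most $4$ below
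its chord. Summing over the $n$ samples gives
\[
\log L_x(t)\le(1-t/h)\log L_x(0)+(t/h)\log L_x(h)+4n ,
\]
and \eqref{eq_dom} holds with $C=e^{4n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_limits}]
(a) Shift the tie to zero and suppose the variance is bounded on $[0,h]^M$. By
Jensen's inequality, the function $T$ in \eqref{eq_two} has second moment at
most some $B$ for all $t,t'\in[0,h]$. For integers $\ell\ge1$, let
\[
A_\ell\equiv\Bigl\{x:\ G(x)\le\ell\sum_{k=0}^{2^\ell}L_x(kh2^{-\ell})\Bigr\}.
\]
If $G(x)>0$, the open set $\{t:L_x(t)>0\}$ contains one of these grid points
for large $\ell$. So the sets $A_\ell$ increase to $\reals^n$.

On $A_\ell\times A_\ell$, the function $|T|G(x)G(y)$ is integrable. By Lemma
\ref{lem} and dominated convergence, this set contributes $o(1)$ to
$\iint TQ_m$ as $m\to\infty$. For the rest, note that
$\iint T^2|\Delta_k(x)\Delta_k(y)|\le4B$. Two applications of the
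Cauchy--Schwarz inequality give
\[
\iint_{x\notin A_\ell}|TQ_m|
\le2\sqrt B\sum_k\Bigl(\int_{A_\ell^c}|\Delta_k|\int|\Delta_k|\Bigr)^{1/2}
\le4\sqrt B\Bigl(\int_{A_\ell^c}G\int G\Bigr)^{1/2}.
\]
The same holds for $y\notin A_\ell$. Letting $m\to\infty$, we obtain
$h^2\le64B\int_{A_\ell^c}G\int G$. Since $G$ is integrable, this fails for
large $\ell$.

(b) Choose $h$ so small that $f(t/(\sigma-1))$ is bounded away from zero for
$t\in[0,h]$. By log-concavity and boundedness of $f$,
\[
f(z/\sigma)\ge f(z-t)^{1/\sigma}f\bigl(t/(\sigma-1)\bigr)^{1-1/\sigma}
\ge c\,f(z-t).
\]
Hence $L_x(0)\le G(x)\le C\prod_jf(x_j/\sigma)$. If the original estimator is
integrable at $\mu=0$ under the noise $\sigma Z$, then
$\iint|T|G(x)G(y)<\infty$. By Lemma \ref{lem}, it is not unbiased for the noise
$Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_te}]
Lipschitz constants refer to the maximum norm on $\reals^M$. The function $b$
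is non-negative, bounded and $2$-Lipschitz. The operator $K_s$ does not
increase Lipschitz constants, so $r_{k-1}$ is $2^k$-Lipschitz by induction. For
$k\ge1$, this gives
\[
\sup|r_k|\le2^kE\|Y_{s_k}\|_\infty\le2^k\sqrt{M\Lambda''(s_k)}
\le\delta2^{-k-1}.
\]
By \eqref{eq_tilt}, the first term of the series is non-negative with mean
$b(\mu)-r_1(\mu)\le b(\mu)+\delta/4$. Since $EW_s=1$, the expected absolute
values of the other terms sum to at most $\sum_{k\ge1}\sup|r_k|\le\delta/2$. So
the series converges almost surely and in $L^1$, and the stated inequality
holds. The mean of the series is
\[
\sum_{k\ge1}K_{s_k}r_{k-1}(\mu)=\sum_{k\ge1}\bigl(r_{k-1}(\mu)-r_k(\mu)\bigr)
=b(\mu),
\]
which proves unbiasedness.

For the last claim, it remains to show that $W_s$, whose law does not depend on
$\mu$, tends to zero in probability when $\Lambda''(s)\to0$. Let $A$ be the
event $|Z_{11}-\Lambda'(s)|\le\Lambda''(s)^{1/4}$. Then $P(A)\to0$, because $Z$
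has a density. Chebyshev's inequality under $f_s$ gives
$E\{W_s\ind(A^c)\}\le\Lambda''(s)^{1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ge}]
The functions $q$ and $1-F$ are completely monotone, and hence so is $q_n$. Its
Laplace transform $\mathcal Lq_n$ is therefore a Stieltjes function. The
reciprocal of a non-zero Stieltjes function is a complete Bernstein function
\cite[Theorem 7.3]{SSV}. In particular,
\[
\frac1{\mathcal Lq_n(s)}=a_0+a_1s+\int_{(0,\infty)}(1-e^{-sv})\,\nu(dv),
\qquad s>0,
\]
for some $a_0,a_1\ge0$ and a measure $\nu$ with $\int\min(1,v)\,\nu(dv)<\infty$.
Letting $s\to0$ gives $a_0=1$. Since $q_n(0+)=\infty$, we have
$s\,\mathcal Lq_n(s)\to\infty$ as $s\to\infty$, so $a_1=0$. The function
$\kappa(u)\equiv1+\nu((u,\infty))$ on $(0,\infty)$ then has Laplace transform
$1/(s\,\mathcal Lq_n(s))$, which proves \eqref{eq_kappa}.

Now $J$ is the integral over $\reals$ of the non-negative function
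$\prod_i\kappa(t-N_i)-\ind(t>N_*)$. By Tonelli's theorem,
\[
E_\mu J=\int\bigl(\ind(t>\theta_*)-P(N_*<t)\bigr)dt=E_\mu N_*-\theta_*<\infty .
\]
Hence $E_\mu\gap=\alpha+\theta_*=\mu_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_var}, upper bounds]
Let $\alpha<\alpha_2$. Here constants depend only on $M$ and $\alpha$. We
multiply $N_i$, $\theta_i$, $t$ and $J$ by $n^{1/\alpha}$, and keep the names
$q_n$ and $\kappa$ for the rescaled functions, for which \eqref{eq_kappa} still
holds. In these units, we must bound the second moment of $N_*-\theta_*-J$.

The ratio $-\log(1-F(z))/z^\alpha$ is continuous and positive, has a positive
limit at zero, and diverges at infinity. So $1-F(z)\le e^{-cz^\alpha}$. Also
$e^{-z}\le Ce^{-cz^\alpha}$. The rescaled density $q_n$ and its distribution
function $F_n$ therefore satisfy
\[
q_n(u)\le Cu^{\alpha-1}e^{-cu^\alpha},\qquad1-F_n(u)\le e^{-cu^\alpha}.
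\]
As $0\le N_*-\theta_*\le\max_i(N_i-\theta_i)$, we get $E(N_*-\theta_*)^2\le C$.

Let $g\equiv\kappa-1$ on $(0,\infty)$ and $g\equiv0$ elsewhere. Since $\kappa$
is non-increasing, \eqref{eq_kappa} gives $\kappa F_n\le1$. Hence
\[
0\le g(u)\le\bigl(e^{cu^\alpha}-1\bigr)^{-1}\le Cu^{-\alpha}e^{-cu^\alpha/2}.
\]
Expanding the product in \eqref{eq_ge} gives $0\le J\le\sum_AJ_A$. The sum is
over non-empty $A\subseteq\{1,\dots,M\}$, and
$J_A\equiv\int_{\theta_*}^\infty\prod_{i\in A}g(t-N_i)\,dt$. By independence,
\begin{align*}
EJ_A^2&=2\int_0^\infty\!\!\int_{\theta_*}^\infty
\prod_{i\in A}R(t-\theta_i,v)\,dt\,dv,\\
R(u,v)&\equiv\int_0^uq_n(u-w)\,g(w)\,g(w+v)\,dw .
\end{align*}
Because $\alpha<\alpha_2$, we can choose $\beta$ with
\[
\max\{0,2\alpha-1\}<\beta<\min\{\alpha,1/M\}.
\]
Use $(w+v)^{-\alpha}\le w^{\beta-\alpha}v^{-\beta}$ and
$(u-w)^\alpha+w^\alpha\ge u^\alpha$. Since $\beta-2\alpha>-1$, we have
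$\int_0^u(u-w)^{\alpha-1}w^{\beta-2\alpha}dw=Cu^{\beta-\alpha}$. Therefore
\[
R(u,v)\le C\,v^{-\beta}e^{-cv^\alpha}\phi(u),
\qquad\phi(u)\equiv u^{\beta-\alpha}e^{-cu^\alpha}.
\]
The integral over $v$ converges, because $M\beta<1$. This leaves
\[
EJ_A^2\le C\int_{\theta_*}^\infty\prod_{i\in A}\phi(t-\theta_i)\,dt .
\]
The function $\phi$ is decreasing and integrable. If the largest mean is
unique, at most one factor is unbounded, so the integral is finite. If
$\alpha<\alpha_1$, then $\alpha-1/M<1/M$, and we can also require
$\beta>\alpha-1/M$. The integral is then at most
$\int_0^\infty\phi^{|A|}<\infty$, uniformly in $\mu$ and $n$. Undoing the
scaling gives the factor $n^{-2/\alpha}$.
\end{proof}

In the remaining proofs, $L_x(t)\equiv\prod_jq(x_j-t)$ is the likelihood of the
lower endpoint $t$, and expectations are indexed by
$\theta=(\theta_1,\dots,\theta_M)$. An unbiased estimator has mean
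$\alpha+\theta_*$. Because $q$ is decreasing on $(0,\infty)$,
\begin{equation}\label{eq_tv}
\tfrac12\int|q(z-\epsilon)-q(z)|\,dz=F(\epsilon)
\le\epsilon^\alpha/\Gamma(1+\alpha).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_var}, lower bound in (a)]
Let $\epsilon^\alpha=\Gamma(1+\alpha)/(2nM)$. By \eqref{eq_tv}, the laws of the
samples at $\theta=0$ and at $\theta=(\epsilon,\dots,\epsilon)$ are within
total variation distance $1/2$. Their targets differ by $\epsilon$, so the two
squared errors of any estimate sum to at least $\epsilon^2/2$. Integrating
against the smaller of the two densities shows that one of the mean squared
errors is at least $\epsilon^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_var}, lower bound in (b)]
In this regime $M\alpha\ge2$. Shift the tie to $\theta=0$, and suppose that $T$
is unbiased with $E_\theta T^2\le B$ on $[0,h]^M$. For
$0<\epsilon<\min(h,1)$, let $D_\epsilon(x)\equiv L_x(\epsilon)-L_x(0)$. Write
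$x^i\in\reals^n$ for the samples of variable $i$. The alternating sum of
$E_\theta T$ over $\theta\in\{0,\epsilon\}^M$ gives
\begin{equation}\label{eq_mixed}
\Bigl|\int T\prod_{i=1}^MD_\epsilon(x^i)\Bigr|=\epsilon .
\end{equation}
Also $\int T^2\prod_i|D_\epsilon(x^i)|\le2^MB$, and
$\int|D_\epsilon|\le C\epsilon^\alpha$ by \eqref{eq_tv}.

For $\eta>0$, let
$A_\epsilon\equiv\{x:\epsilon<\min_jx_j<(1+\eta)\epsilon\}$. On this set
$0\le D_\epsilon(x)\le L_x(\epsilon)$, so
$\int_{A_\epsilon}|D_\epsilon|\le nF(\eta\epsilon)\le C(\eta\epsilon)^\alpha$.
By the Cauchy--Schwarz inequality, the samples with some $x^i\in A_\epsilon$
contribute at most
\[
C\eta^{\alpha/2}\epsilon^{M\alpha/2}\le C\eta^{\alpha/2}\epsilon
\]
to \eqref{eq_mixed}, where $C$ does not depend on $\eta$ or $\epsilon$. Fix
$\eta$ so that this is at most $\epsilon/2$. Then
$|E_0\{TY_\epsilon\}|\ge1/2$, where
\[
Y_\epsilon\equiv\frac1\epsilon\prod_{i=1}^M
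\ind(x^i\notin A_\epsilon)\frac{D_\epsilon(x^i)}{L_{x^i}(0)} .
\]

If $\min_jx_j\le\epsilon$, then $L_x(\epsilon)=0$. If $z\ge(1+\eta)\epsilon$,
then $q(z-\epsilon)/q(z)\le e(1+1/\eta)$. Outside $A_\epsilon$ we thus have
$|D_\epsilon(x)|\le\rho L_x(0)$, with $\rho\equiv e^n(1+1/\eta)^n$. It follows
that
\[
E_0Y_\epsilon^2\le\epsilon^{-2}\Bigl(\rho\int|D_\epsilon|\Bigr)^M
\le C\epsilon^{M\alpha-2}\le C .
\]
At each sample with positive coordinates, the likelihoods are differentiable at
zero, so $Y_\epsilon=O(\epsilon^{M-1})\to0$. A sequence that is bounded in
$L^2$ and tends to zero almost surely tends to zero weakly. Since
$E_0T^2<\infty$, we get $E_0\{TY_\epsilon\}\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_var}(c)]
Here $1/2<\alpha<1$. Suppose that $T$ is unbiased and has finite variance at
some $\theta$. After a shift, all $\theta_i\le0$. Define
\[
\omega(z)\equiv(1+z)^{\alpha-1}e^{-z},\qquad
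\Omega(x)\equiv\prod_{j=1}^n\omega(x_j),\qquad
\mathcal H\equiv L^2\bigl((0,\infty)^n,\Omega(x)\,dx\bigr).
\]
Since $q(z-\theta_i)\ge c\,\omega(z)$ for $z>0$, the restriction of $T$ to
positive samples lies in $\mathcal H^{\otimes M}$. Since $\alpha>1/2$,
\begin{equation}\label{eq_chi}
\sup_{0\le t\le1}\int_0^\infty\frac{q(z-t)^2}{\omega(z)}\,dz<\infty .
\end{equation}
So the functions $x\mapsto L_x(t)/\Omega(x)$, $t\in[0,1]$, are bounded in
$\mathcal H$. This justifies the exchanges of integrals below.

\emph{Step 1: expectations have $\alpha$ derivatives in $L^2$.} For
$S\in\mathcal H$, let $u_S(t)\equiv\int S(x)L_x(t)\,dx$. We claim that
\begin{equation}\label{eq_sob}
[u_S]\le C\|S\|_{\mathcal H},\qquad\text{where }
[u]^2\equiv\int_0^1\!\!\int_0^1
\frac{|u(t)-u(t')|^2}{|t-t'|^{1+2\alpha}}\,dt\,dt'.
\end{equation}
Because $[\,\cdot\,]$ is a seminorm, we may treat regions of $x$ separately.

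Where $\min_jx_j>2$, we have $|\partial_tL_x(t)|\le C\Omega(x)$ for
$t\in[0,1]$. This region contributes a function with Lipschitz constant at most
$C\|S\|_{\mathcal H}$, which suffices because $\alpha<1$.

Split the remainder into $n$ regions according to which coordinate is smallest.
In one such region, let $y\in(0,2]$ be the smallest coordinate, and let
$a\in(0,\infty)^{n-1}$ hold the distances from $y$ to the others. (For $n=1$
there is no $a$, and empty products equal one.) Then $L_x(t)=k_a(y-t)$, where
\[
k_a(v)\equiv q(v)\prod_lq(v+a_l)\le B(a)\,q(v),
\qquad B(a)\equiv\prod_lq(a_l).
\]
The function $k_a$ is decreasing on $(0,\infty)$. Splitting its Fourier
integral at $1/|\xi|$ and integrating the tail by parts gives
\[
|\widehat k_a(\xi)|\le\int_0^{1/|\xi|}k_a+\frac{2k_a(1/|\xi|)}{|\xi|}
\le3\int_0^{1/|\xi|}k_a\le CB(a)|\xi|^{-\alpha}.
\]
Let $u_a(t)\equiv\int_0^2S(y,a)k_a(y-t)\,dy$ for $t\in\reals$. By Plancherel's
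theorem, the double integral in \eqref{eq_sob}, extended to $\reals^2$, is a
constant times $\int|\xi|^{2\alpha}|\widehat u(\xi)|^2d\xi$. Hence
$[u_a]\le CB(a)\|S(\cdot,a)\|_{L^2(0,2)}$. On this region
$\Omega(x)\ge c\prod_l\omega(a_l)$. The inequalities of Minkowski and
Cauchy--Schwarz now give
\[
\Bigl[\int u_a\,da\Bigr]\le C\int B(a)\|S(\cdot,a)\|_{L^2(0,2)}\,da
\le C\Bigl(\int_0^\infty\frac{q^2}\omega\Bigr)^{(n-1)/2}\|S\|_{\mathcal H}.
\]
With \eqref{eq_chi}, this proves \eqref{eq_sob}.

\emph{Step 2: Haar coefficients.} For a dyadic interval $I\subseteq[0,1]$, let
$h_I$ equal $|I|^{-1/2}$ on its left half, $-|I|^{-1/2}$ on its right half, and
zero elsewhere. Since $h_I$ has mean zero and norm one,
\[
\Bigl(\int uh_I\Bigr)^2\le\frac1{2|I|}\int_I\!\int_I|u(t)-u(t')|^2\,dt\,dt'.
\]
For almost all $(t,t')$, the sum of $|I|^{-1-2\alpha}$ over the dyadic
intervals that contain both points is at most $2|t-t'|^{-1-2\alpha}$. Therefore
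$\sum_I|I|^{-2\alpha}(\int uh_I)^2\le[u]^2$. By Step 1, the linear map
\[
\mathcal A:\ S\mapsto\Bigl(|I|^{-\alpha}\int u_Sh_I\Bigr)_I
\]
is bounded from $\mathcal H$ to $\ell^2$. Its tensor power
$\mathcal A^{\otimes M}$ is then bounded as well, so the entries of
$\mathcal A^{\otimes M}T$ are square summable.

\emph{Step 3: the coefficients of the maximum are too large.} By unbiasedness,
the entry with index $(I,\dots,I)$ is
\[
|I|^{-M\alpha}\int\bigl(\alpha+\max_it_i\bigr)\prod_{i=1}^Mh_I(t_i)\,dt
=-\frac{2^{-M}}{M+1}\,|I|^{1+M/2-M\alpha}.
\]
To check this for $I=[0,1]$, write
$\max_it_i=\int_0^1(1-\prod_i\ind(t_i\le v))\,dv$. The integral becomes
$-\int_0^1\min(v,1-v)^Mdv$. Other intervals follow by shifting and scaling.
There are $2^j$ dyadic intervals of length $2^{-j}$, so the squares of these
entries sum to a positive multiple of
\[
\sum_{j\ge0}2^{j(2M\alpha-M-1)} .
\]
This diverges for $\alpha\ge(M+1)/(2M)$, which contradicts Step 2.
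\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar} E.~W. Barankin. Locally best unbiased estimates.
\emph{Annals of Mathematical Statistics}, 20, 1949.

\bibitem{BC} S.~Blumenthal and A.~Cohen. Estimation of the larger translation
parameter. \emph{Annals of Mathematical Statistics}, 39, 1968.

\bibitem{DSK} I.~D. Dhariyal, D.~Sharma, and K.~Krishnamoorthy. Non-existence
of unbiased estimators of ordered parameters. \emph{Statistics}, 16, 1985.

\bibitem{DS} H.~Doss and J.~Sethuraman. The price of bias reduction when there
is no unbiased estimate. \emph{Annals of Statistics}, 17, 1989.

\bibitem{HM} P.~Hall and M.~A. Martin. On bootstrap resampling and iteration.
\emph{Biometrika}, 75, 1988.

\bibitem{HP} K.~Hirano and J.~R. Porter. Impossibility results for
nondifferentiable functionals. \emph{Econometrica}, 80, 2012.

\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical
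Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{KS} S.~Kumar and D.~Sharma. Unbiased inestimability of the larger of
two parameters. \emph{Statistics}, 24, 1993.

\bibitem{LB} R.~C. Liu and L.~D. Brown. Nonexistence of informative unbiased
estimators in singular problems. \emph{Annals of Statistics}, 21, 1993.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures and Algorithms}, 30, 2007.

\bibitem{McL} D.~McLeish. A general method for debiasing a Monte Carlo
estimator. \emph{Monte Carlo Methods and Applications}, 17, 2011.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root
convergence for SDE models. \emph{Operations Research}, 63, 2015.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein
Functions: Theory and Applications}. De Gruyter, second edition, 2012.

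\bibitem{Tate} R.~F. Tate. Unbiased estimation: Functions of location and scale
parameters. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem{vH} H.~van Hasselt. Estimating the maximum expected value: An analysis
of (nested) cross validation and the maximum sample average.
arXiv:1302.7175, 2013.

\bibitem{VBM} I.~Viakhirev, K.~Borodin, and G.~Mkrtchian. Sharp bounds on the
winner's bias under independent and nonnegatively correlated noise.
arXiv:2610.31948, 2026.
\end{thebibliography}

\end{document}
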